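# Verification of Multithreaded Programs beyond Monadic Threads and Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safety verification for TDL, a language of threads that generate names, exchange them, and spawn other threads. Delzanno proved that safety properties with an upward closed set of violations are decidable when every thread has at most one local variable.

We show that it is enough to restrict the *active* variables. These are the variables whose values can flow into a channel position, or into an equation between variables in the program or in the property. The other variables are *passive*. They can receive fresh names, be copied and transmitted, and be tested for disequality.

Safety is decidable for threads with one active variable and any number of passive ones. With at most $r$ passive variables per thread, it is $\mathbf F_{\omega^{r+1}\cdot 2}$-complete for each fixed $r$. It is $\mathbf F_{\omega^\omega}$-complete when $r$ is part of the input. More generally, safety is decidable whenever the active names of the reachable configurations form graphs of bounded depth. This class strictly contains the depth-bounded programs.

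## 1 Introduction

Concurrent programs use pure names in two ways. Some names serve as addresses: a thread uses them to select a channel, a session or a partner. Others serve as values, and one only asks whether two of them differ. An agreement property, for instance, is violated when two participants of the *same* session hold *different* values.

**The Problem.** The Thread Definition Language (TDL) of Delzanno (2006) combines fresh names, name passing and thread creation, and it is Turing powerful. The main decidability result of that paper concerns *monadic* programs, which have at most one variable per thread and per message. A monadic thread cannot store a session name together with a value. The paper's own challenge-response example is therefore outside the class. We ask how far the restriction can be lifted, and at what cost.

**Symbolic Backward Analysis.** The known results rest on well-quasi-orders (wqos), which make backward reachability terminate (Abdulla et al. 1996; Finkel and Schnoebelen 2001). Monadic programs correspond to the $\nu$-Petri nets of Rosa-Velardo and de Frutos-Escrig (2011). Lazić and Schmitz (2016) proved that coverability for these nets is complete for the double Ackermann class $\mathbf F_{\omega\cdot2}$.

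For threads with several names, the standard decidable class is that of *depth-bounded* systems (Meyer 2008; Wies et al. 2010). There the threads may link names only into simple paths of bounded length. Longer and longer paths give infinite antichains in the usual embedding order.

**Our Contribution.** We show that long paths are harmless unless the program can follow them by equality tests. We divide variables syntactically into active and passive ones. We write $\mathrm{TDL}(a,r)$ for the safety instances in which each thread has at most $a$ active and $r$ passive variables. The violations are always given by finitely many patterns, which may not equate a passive variable with another variable.

1. Safety is decidable for $\mathrm{TDL}(1,r)$. It is $\mathbf F_{\omega^{r+1}\cdot2}$-complete for each fixed $r\ge0$, and $\mathbf F_{\omega^\omega}$-complete when $r$ is part of the input (Theorem 5).
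2. With any number of active variables, safety is decidable if the paths through *active* names have bounded length in all reachable configurations. The bound need not be given (Theorem 4).

The case $r=0$ of the first result gives Delzanno's theorem and the Lazić–Schmitz bound. Every further passive variable strictly raises the complexity, and already $\mathrm{TDL}(0,2)$ contains programs that are not depth-bounded. The number of active variables in the first result cannot be increased, since $\mathrm{TDL}(2,0)$ is undecidable.

**Plan of the Paper.** Section 2 defines the classes and proves the lower bounds. Section 3 translates configurations into nested multisets, and proves that these are well-quasi-ordered when names may be merged. Section 4 gives the verification procedure and its complexity. Section 5 discusses related work. The Appendix states the facts (F1)–(F4) on fast-growing functions that we use.

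## 2 TDL with Active and Passive Variables

**Terminology.** Let $\mathcal N$ be a countably infinite set of names. There is also a finite set of constants, disjoint from $\mathcal N$ and containing $\bot$. An *expression* is a variable or a constant. A *guard* is a conjunction of tests $x=e$ and $x\ne e$. An *assignment* is a set of simultaneous updates $x:=e$.

**Definition 1.** A *TDL program* is a finite set of thread definitions. Each has finitely many locations, one of them initial, finitely many local variables, and finitely many rules. A rule leads from one location to another and is one of:

- an internal move with a guard and an assignment;
- a name generation $x:=new$;
- a thread creation, with an assignment that initializes the child's variables;
- a send $e!\langle x_1,\dots,x_u\rangle$ of local variables, with a guard and an assignment;
- a receive $e?\langle y_1,\dots,y_u\rangle$, whose guard and assignment may also read the *template variables* $y_i$.

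A constant is *storable* if it is $\bot$ or is the right-hand side of some update. A send and a receive are *compatible* if their messages have equal length and their channel expressions are the same constant, two variables, or a variable and a storable constant.

### 2.1 Operational Semantics

A *configuration* is a finite multiset of threads $s(v_1,\dots,v_k)$. Here $s$ is a location, and the values $v_i$ are names or storable constants. A *cell* is one variable of one thread.

In a step, either one thread executes a rule of the first three kinds, or two threads execute a send and a receive with equal channel values and equal message lengths. In the second case the template variables denote the values sent. Only compatible rules can synchronize. The expression $new$ yields a name absent from the configuration; up to renaming, this gives the same runs as a name never used before.

In an *initial* configuration all threads are in their initial locations and all cells hold $\bot$. The number of initial threads of each definition is either specified or left arbitrary. A *target* is a finite set of patterns
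$$s_1(\bar x_1)\mid\dots\mid s_m(\bar x_m):\gamma,$$
with distinct variables and a guard $\gamma$. A configuration is *bad* if it contains an instance of a pattern. A *safety instance* consists of a program, its initial configurations and a target. It is *unsafe* if a bad configuration is reachable.

**Definition 2.** A *marking* declares some local and template variables *active* and the others *passive*. A variable of a pattern has the status of the local variable it stands for. We require:

- variables used as channel expressions are active, and so are both sides of every equation between two variables in the program or the target;
- if $x:=y$ occurs and $x$ is active, then $y$ is active;
- if the $i$-th template variable of a receive is active, so is the $i$-th variable of every compatible send.

$\mathrm{TDL}(a,r)$ is the class of marked instances with at most $a$ active and at most $r$ passive local variables in each thread definition.

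The least marking is computable in polynomial time. A monadic instance belongs to $\mathrm{TDL}(1,0)$, by marking every variable active.

**Example 1.** In Delzanno's challenge-response protocol, each initiator and responder has three variables $id,n,m$. Only $n$ is used as a channel, and the public channel is not storable. The target consists of a finished initiator and a finished responder with $n=n'$ and $m\neq m'$. This instance is in $\mathrm{TDL}(1,2)$. □

**Example 2.** A thread with variables $u,v$ repeatedly executes $v:=new$, spawns a thread holding $(u,v)$, and executes $u:=v$. The spawned threads may exchange their names on constant channels and compare them with $\ne$. With a target free of equations, this is in $\mathrm{TDL}(0,2)$. It links names into paths of every length, so it is not depth-bounded. □

### 2.2 Expressive Power

The following is Delzanno's list construction with fewer variables.

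**Theorem 1.** *Safety is undecidable for $\mathrm{TDL}(2,0)$.*

*Proof.* We simulate a two-counter machine. A thread without variables holds the control location. Each counter is a thread with variables $top$ and $aux$. To increment, it executes $aux:=new$, spawns a thread holding $(aux,top)$, and sets $top:=aux$. A spawned thread can send its pair once, on a constant channel. To decrement, the counter receives a pair $\langle x,y\rangle$ with $x=top$ and sets $top:=y$. The zero test is $top=\bot$. □

With one active variable we can still simulate very large bounded counters. For the rest of the paper put
$$\beta=\omega^{r+1},\qquad \Lambda=\omega^{\beta}.$$

**Theorem 2.** *Given $r\ge0$, $d\ge r+1$ and a deterministic counter machine $M$, one can construct in elementary time an instance of $\mathrm{TDL}(1,r)$ with two properties. If it is unsafe, then $M$ halts. If $M$ halts and the sum of its counters never exceeds $F_{\beta\cdot2}(d)$, then it is unsafe.*

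The proof computes a large budget, runs $M$, and undoes the computation, as in Urquhart (1999), Chambart and Schnoebelen (2008) and Schnoebelen (2010). Using indexed records as a variable number of registers follows Lazić and Schmitz (2016). The new ingredient is a way of storing large ordinals in passive names.

**Word Machines.** Cutting a word over $\{0,\dots,s\}$ at the letters $s$ gives its *blocks*, which are possibly empty words over $\{0,\dots,s-1\}$. We compare two words first by their numbers of blocks, and then lexicographically by their blocks, recursively. This defines a well-order $\le$. The words $0^m$ form an initial segment, which we identify with $\mathbb N$.

A *word machine of level $r$* has a nondeterministic finite control, finitely many *registers* holding words over $\{0,\dots,r\}$, and finitely many *heaps*.

- A register is written letter by letter. It can then be read once, letter by letter, up to an end marker. Several registers can be read and written concurrently.
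- Reading a register with value $w$ may deliver any word $w'\le w$. We speak of a *loss* if $w'<w$.
- A heap is a multiset of records. The operation *put* moves the contents of some registers into a new record. The operation *get* removes an arbitrary record and loads it into registers.

An accepting run must complete every read it starts.

**Lemma 1.** *From a word machine of level $r$ one can construct in elementary time an instance of $\mathrm{TDL}(1,r)$ with two properties. If the machine has a lossless accepting run, the instance is unsafe. If the instance is unsafe, the machine has an accepting run.*

*Proof.* All channels are constants. A control thread without variables drives the other threads and waits for their acknowledgments. The target is its accepting location. If $r\geq1$, single names are kept in threads with one passive variable, where they can be generated, copied and compared with $\ne$.

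*Pools.* A *pool* is a multiset of labelled tuples of at most $r$ names. It has a handler thread with an active variable $key$ and $r$ passive variables. To add a tuple, the handler spawns a thread holding the key and the tuple. That thread can send its values once, on a channel determined by the label. To remove an arbitrary tuple, the handler receives such a message and checks that the keys are equal. The step $key:=new$ clears the pool, and every pool is cleared at the start.

By transferring tuples one at a time we can move or copy a pool. Some tuples may be dropped, but none need be. A pool of empty tuples serves as a counter.

*Codes.* At level $0$, the code of $0^m$ consists of $m$ empty tuples with label $0$. At level $s\ge1$, let $w$ have blocks $u_0,\dots,u_k$, and choose distinct names $b_0,\dots,b_k$. A code of $w$ consists, for each $j$, of

- $j+1$ tuples $(b_j)$ with label $s$, and
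- a level $s-1$ code of $u_j$, with $b_j$ prefixed to every tuple.

A pool *holds* $w$ if it is contained in a code of $w$.

*Writing.* The writer keeps a name and a counter for each level $s\ge1$. The counter is cleared when a word of level $s$ begins. At the start of each block of that word, the writer generates a new name, increments the counter, and copies the counter into tuples with label $s$. For each letter $0$ it adds a tuple with label $0$. The resulting pool holds the word written, and it can be a code.

*Reading.* At level $0$, the reader removes some tuples and outputs a $0$ for each. At level $s\ge1$, on a pool $B$, it sets a counter $c$ arbitrarily. It then performs one or more *rounds*, and outputs $s$ between consecutive rounds. A round consists of the following steps.

1. Clear two pools $B',B''$ and a counter $c'$. Transfer some tuples from $B$ to $B'$.
2. Repeat the following any number of times. Remove a tuple from $B'$, and let $b$ be its first name. Move $B$ to a scratch pool and back, keeping only tuples whose first name is tested to differ from $b$. If the removed tuple has label $s$, increment $c'$. Otherwise add it to $B''$ without its first name.
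3. Replace $c$ by a natural number smaller than both $c$ and $c'$, by decrementing the two together.
4. Run the reader of level $s-1$ on $B''$.

Write $u\unlhd v$ if $u$ has fewer blocks than $v$, or equally many and corresponding blocks are related by $\unlhd$. At level $0$ this means $u\le v$. The relation implies $u\le v$ and is preserved by reversing both words. We claim that if $B$ holds $w$, then the output is $\unlhd$ the reversal $w^R$.

This is clear at level $0$. At level $s$, step 3 needs $c'\ge1$. So each round processes at least one of the names $b_0,\dots,b_k$, and no later round can process that name. Hence there are at most $k+1$ rounds, and if there are fewer the claim holds.

Otherwise each of the rounds $0,\dots,k$ processes exactly one name. The value of $c$ after round $i$ is at least $k-i$, because it decreases in every later round. So $c'\ge k-i+1$ in round $i$, and the name processed is some $b_j$ with $j\ge k-i$. The names of different rounds are distinct, so $j=k-i$. Thus $B''$ holds $u_{k-i}$, and the claim follows by induction on $s$. If $B$ is a code, the reader can output exactly $w^R$.

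*Registers and heaps.* To write $w$ into a register, run the writer, and then feed a reader of the result into a second writer. The final pool holds some $v\unlhd w^R$. A later read delivers some $w'\unlhd v^R\unlhd w$, so $w'\le w$. If nothing is dropped, it can deliver $w$.

For *put*, move the pools concerned under one fresh key, recording the field in the labels. Spawn a thread that can send this key once on the channel of the heap, and forget the key. For *get*, receive a key on that channel and move the tuples back. A sub-multiset of a pool holding $w$ still holds $w$. □

From now on we program word machines. To *assert* a condition is to read the registers concerned, write back the words read, and block unless these words satisfy the condition. An assertion never increases a register.

**Predecessors.** Let $\#$ be the letter $r+1$. Let $W_k$, for $k\ge1$, be the set of words with exactly $k$ letters $\#$. Such a word is stored as $k+1$ blocks, and the least one is $\#^k$.

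The *$s$-segments* of a word are the possibly empty pieces obtained by cutting it at all letters greater than $s$. The norm $\|x\|$ is the largest number of letters $s$ in an $s$-segment of $x$, over all $s\le r$. For $x\in W_k\setminus\{\#^k\}$ put
$$\pi_n(x)=\max\{y\in W_k : y<x,\ \|y\|\le n\}.$$
The set is finite and nonempty, and $\pi_n(x)$ is monotone in $n$ and in $x$.

**Lemma 2.** *There is a test $\mathit{Pred}(x,y,n)$ that does not increase its arguments and passes once through $x,y\in W_k$, handling corresponding blocks together. If it succeeds with final values $x',y',n'$, then $x'\ne\#^k$ and*
$$\pi_{n'}(x')\le y'\le\pi_n(x').$$
*If $\|x\|\le n$ and $y=\pi_n(x)$, it can succeed without loss.*

*Proof.* Let $x',y'$ be the words read and written back. Write $x'=p\,t_1\cdots t_m$, where $t_1\le\dots\le t_m$ is the longest nondecreasing suffix. The finite control checks that $t_1\ne\#$, which means $x'\neq\#^k$. It also checks that
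$$y'=p\,Y_1\,t_2\,Y_2\cdots t_m\,Y_m,$$
where each $Y_i$ uses only letters smaller than $t_i$. For $s<t_i$, the $s$-segments of $Y_i$ are $s$-segments of $y'$.

For each $s\le r$ the test keeps a copy of $n$, which it reads and rewrites along each $s$-segment of $y'$. It checks that the number of letters $s$ is at most the value read. For segments of a $Y_i$ with $s<t_i$ it requires equality. At the end it asserts that all copies equal $n$.

All the values read lie between $n'$ and $n$. Hence $\|y'\|\le n$. Moreover, by induction on the alphabet, $Y_i$ is at least as large as every word of norm at most $n'$ over the letters smaller than $t_i$.

The two inequalities follow if $y'<x'$ and every $z<x'$ with $\|z\|\le n'$ satisfies $z\le y'$. We prove this for words over $\{0,\dots,s\}$, by induction on $s$.

- Suppose $x'=s^m$. Then $x'$ has $m+1$ empty blocks, and the blocks of $y'$ are $Y_1,\dots,Y_m$. The word $z$ has at most $m$ blocks, each bounded by every $Y_i$.
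- Otherwise let $u$ be the last nonempty block of $x'$. Then $y'$ arises from $x'$ by transforming $u$ according to the same recipe, and replacing the later empty blocks by words $Y_i$. So $y'<x'$ by induction. If $z$ has fewer blocks than $x'$, or first differs from it before $u$, then $z<y'$. If not, $z$ first differs at $u$. The induction hypothesis bounds that block of $z$, and the $Y_i$ bound the later ones.

Finally let $\|x\|\le n$, and choose the $Y_i$ with exactly $n$ letters $s$ in each $s$-segment, for all $s<t_i$. In every other $s$-segment of the resulting word, the letters $s$ come from a single $s$-segment of $x$. So this word passes the test without loss, and therefore it is $\pi_n(x)$. □

**Growth.** For a function $h$, iterate $(x,n)\mapsto(\pi_n(x),h(n))$ until the word is $\#^k$. Let $\Phi_h(x,n)$ be the final number. Write $\Phi$ when $h$ is the successor function. By well-founded induction, $\Phi$ is monotone in both arguments. Put
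$$z_n=0\#^{n+1},\qquad A(n)=\Phi(z_n,n)>n.$$

**Lemma 3.** *If $d\ge r+1$, then $\Phi_A(z_d,d)\ge F_{\beta\cdot2}(d)$.*

*Proof.* Let $n\ge r+1$. Let $f$ be monotone with $h(x)\ge f(x)>x$ for $x\ge n$. We show that $\Phi_h(z_n,n)\ge f^\Lambda(n)$. Applying this twice gives first $A(n)\ge F_\beta(n)$ and then the lemma.

Encode the ordinals below $\omega^{\omega^s}$ by words over $\{0,\dots,s\}$. For $s=0$, encode $m$ by $0^m$. For $s>0$, write the ordinal in base $\omega^{\omega^{s-1}}$ without leading zeros, and join the encoded digits by the letter $s$. Zero is the empty word. This encoding preserves order, and the word for $\alpha$ has norm at most $N\alpha$.

By (F2) there are ordinals $\Lambda>\alpha_0>\dots>\alpha_{T-1}$ with $N\alpha_t\le f^t(n)$ and $f^T(n)=f^\Lambda(n)$. Since $N\alpha_0\le n$, they have at most $n+1$ digits in base $\omega^{\omega^r}$. Padding to $n+2$ digits gives words $z_n>v_0>\dots>v_{T-1}$ in $W_{n+1}$ with $\|v_t\|\le f^t(n)$.

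Let $(x_t,n_t)$ be the iteration from $(z_n,n)$. If $x_t>v_t$ and $n_t\ge f^t(n)$, then $x_{t+1}\ge v_t$ and $n_{t+1}\ge f^{t+1}(n)$. So the iteration lasts at least $T$ steps, and its final number is at least $f^T(n)$. □

**Checking One Step.** A heap cannot be cleared. We therefore tag records to tell them from those left by earlier calls.

**Lemma 4.** *There is a procedure $\mathit{Next}(x,n,y,m)$, for $x,y\in W_{d+1}$, that uses one heap and has the following properties.*

(a) *It does not increase its arguments. If it succeeds, the final $y$ is smaller than the initial $x$.*

(b) *Suppose it succeeds and leaves $x$ and $n$ unchanged. Suppose also that each earlier call on this heap started with a smaller $x$ or a smaller $n$. Then the final value of $(y,m)$ is $(\pi_n(x),A(n))$.*

(c) *If $n\ge1$, $\|x\|\le n$ and $(y,m)=(\pi_n(x),A(n))$, it can succeed without loss.*

*Proof.* The procedure first runs $\mathit{Pred}(x,y,n)$ and does not touch $y$ again. It then works with a number $k$ and two words $z,\tilde z\in W_{n+1}$.

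The blocks of $z$ and $\tilde z$ are addressed by two numbers $j,j'$. The equation $j+j'=n+1$ is asserted at the beginning and at the end. In between, units are only transferred between $j$ and $j'$, and the ends of the range are detected by asserting $j=0$ or $j'=0$.

For each address the procedure puts one record. It contains copies of $x,n,j,j'$, called its *tag*, and the $j$-th blocks of $z$ and $\tilde z$. To visit an address, the procedure gets a record and asserts that its tag equals the current $(x,n,j,j')$. It then works on the two blocks and puts the record back.

Starting from $(z,k)=(z_n,n)$, it runs the following program.

1. Any number of times: guess $\tilde z$; $\mathit{Pred}(z,\tilde z,k)$; $z:=\tilde z$; $k:=k+1$.
2. Assert $z=\#^{n+1}$ and $k=m$.
3. Any number of times: $k:=k-1$; guess $\tilde z$; $\mathit{Pred}(\tilde z,z,k)$; $z:=\tilde z$.
4. Assert $z=z_n$ and $k=n$.

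Property (a) follows from Lemma 2. For (c), follow the iteration that defines $A(n)$, and then retrace it.

Assume the hypotheses of (b). Lemma 2 gives the value of $y$. There is no loss on $x$ or $n$. The sum $j+j'$ never increases and ends as it began, so there is no loss on $j$ or $j'$ either. A record can therefore pass the tag assertion only if each field of its tag is at least the current value. This excludes the records of earlier calls. It also excludes the wrong records of this call, because all addresses have the same sum. Thus $z$ and $\tilde z$ behave as words stored in ordinary registers.

Losses do not increase $\Phi(z,k)$. Recall that $\Phi(z,k)=\Phi(\pi_k(z),k+1)$. By the upper bound of Lemma 2, an iteration of line 1 does not increase $\Phi(z,k)$. By the lower bound, neither does an iteration of line 3. This quantity starts at no more than $A(n)$ and ends at $A(n)$, so it is constant. After line 2 it equals $m$. □

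*Proof of Theorem 2.* Put $(x_0,n_0)=(z_d,d)$ and $(x_{t+1},n_{t+1})=(\pi_{n_t}(x_t),A(n_t))$, as long as this is defined. The machine manipulates pairs $(x,n)$ called *frames*. Its current frame is initially $(x_0,n_0)$. It has a history heap and two heaps for $\mathit{Next}$, and it runs in three phases.

1. Any number of times: guess $(y,m)$, call $\mathit{Next}(x,n,y,m)$ on the first heap, put $(x,n)$ into the history, and make $(y,m)$ current.
2. Simulate $M$ until it halts. An increment takes a unit from $n$, a decrement returns one, and a zero test is an assertion. At the end, add the counters back to $n$.
3. Any number of times: rename the current frame $(y,m)$, get a new current frame $(x,n)$ from the history, call $\mathit{Next}(x,n,y,m)$ on the second heap, and discard $(y,m)$.

It accepts after asserting $(x,n)=(x_0,n_0)$. If $M$ halts within the stated bound, Lemmas 3 and 4(c) give a lossless accepting run.

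Conversely, take an accepting run. Number its frames $0,\dots,T$ in order of birth, where frame $t+1$ is born when the call of phase 1 on frame $t$ returns. During phase 2, regard the counters of $M$ as part of the number of frame $T$. Then neither component of a frame increases during its life. By Lemma 4(a), the words of the frames at birth are strictly decreasing.

Let $\sigma_{T'}=T,\ \sigma_{T'-1},\dots,\sigma_0$ be the distinct frames that are successively current in phase 3. We show by induction on $t\le T'$ that $\sigma_t=t$, and that frame $t$ equals $(x_t,n_t)$ throughout its life. For $t=0$ this follows from the final assertion, because every other frame has a word smaller than $x_0$.

Suppose the claim holds up to $t<T'$. Then $t\neq T$, so phase 1 contains a call on frame $t$. The earlier calls on the first heap started with numbers $n_0,\dots,n_{t-1}<n_t$. By Lemma 4(b), frame $t+1$ is born as $(x_{t+1},n_{t+1})$.

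Now consider the call of phase 3 whose first frame is $t$. The earlier calls on the second heap had first frames with indices greater than $t$, and hence smaller words. By Lemma 4(b), frame $\sigma_{t+1}$ ends its life as $(x_{t+1},n_{t+1})$. We have $\sigma_{t+1}>t$, and the frames after $t+1$ have words smaller than $x_{t+1}$. So $\sigma_{t+1}=t+1$, and this frame never changes.

In particular frame $T$ never changes. Phase 2 therefore has no loss, its zero tests are correct, and $M$ halts. Lemma 1 completes the proof. □

**Corollary 1.** *Safety for $\mathrm{TDL}(1,r)$ is $\mathbf F_{\omega^{r+1}\cdot2}$-hard for each fixed $r$. It is $\mathbf F_{\omega^\omega}$-hard when $r$ is part of the input.*

*Proof.* Use (F4). For fixed $r$, take $d=\max(|M|,r+1)$. For the second claim take $r=|M|$ and $d=r+1$, so that $F_{\omega^\omega}(r)=F_\beta(r)\le F_{\beta\cdot2}(d)$. □

## 3 From TDL to Nested Multisets

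For a program that only tests passive names for disequality, making these names more distinct can only enable more steps. We therefore order configurations by allowing the larger one to merge names.

### 3.1 Preliminaries on Nested Multisets

A *form* is a finite term $P=(k;P_1,\dots,P_m)$, where $k,m\ge0$ and the $P_i$ are forms. We write $(k)$ if $m=0$. An *object* of form $P$ is a tuple $(\bar b;Y_1,\dots,Y_m)$. Its *root* $\bar b$ belongs to $\mathcal N^k$, and $Y_i$ is a finite multiset of objects of form $P_i$.

Write $x\sqsubseteq y$ if the roots are equal and each multiset of $x$ maps injectively into the corresponding multiset of $y$, with every element $\sqsubseteq$ its image. A *substitution* is any map $h:\mathcal N\to\mathcal N$. Substitutions act on objects and preserve $\sqsubseteq$. For a set or tuple $X$ of names, define the quasi-order
$$x\le_X y\iff x\sqsubseteq h(y)\text{ for some substitution $h$ that fixes every name of $X$}.$$
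We omit $X$ when it is empty.

The *rank* of $P$ is the natural sum $o(P)=\omega^{o(P_1)}\oplus\dots\oplus\omega^{o(P_m)}\oplus k$. A form $(k;(r_1),\dots,(r_m))$ is *flat*. It has *arities* $r_i$ and size $|P|=1+k+\sum_i(1+r_i)$. The elements of the multisets of a flat object $x$ are its *atoms*, and $|x|$ is their number.

Call $y$ *$(n,\bar a)$-rich* if there is a witness $z\sqsubseteq y$ such that

- every multiset of $z$, at every depth, has exactly $n$ elements, and
- no name occurs twice in $z$, and no name of $\bar a$ occurs in $z$.

In that case $x\le_{\bar a}y$ for every $x$ whose multisets have at most $n$ elements. Indeed, prune $z$ to the shape of $x$, and send each name to the name at the same position of $x$.

A *decoder with $c$ parameters* from $Q$ to $P$ maps $\bar a\in\mathcal N^c$ and an object $y$ of form $Q$ to an object $\varphi(\bar a,y)$ of form $P$. It must be $\sqsubseteq$-monotone in $y$ and satisfy $h(\varphi(\bar a,y))=\varphi(h(\bar a),h(y))$ for every substitution $h$.

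**Lemma 5.** *For all $P$, $n\ge1$ and $c$, there are finitely many decoders with $c$ parameters from forms of smaller rank to $P$, with the following property. For each $\bar a$, every object of form $P$ that is not $(n,\bar a)$-rich lies in the image of one of the maps $\varphi(\bar a,\cdot)$.*

*If $P$ is flat, the source forms are flat and the decoders do not decrease the number of atoms. The number of decoders and the sizes of their source forms are then bounded by a fixed polynomial in $|P|+n+c$.*

*Proof.* We use induction on the term $P$. Let $y=(\bar b;Y_1,\dots,Y_m)$ not be $(n,\bar a)$-rich.

Suppose an entry of $\bar b$ equals another entry or an entry of $\bar a$. Then we delete it and let the decoder restore it by copying. This lowers the rank and needs at most $k(k+c)$ decoders.

Otherwise start with $\bar a'=\bar a\bar b$. For $i=1,\dots,m$, try $n$ times to pick a new element of $Y_i$ that is $(n,\bar a')$-rich. After each pick, append the names of its witness to $\bar a'$. Since $y$ is not rich, this fails at some $Y_i$ after $\ell<n$ picks from $Y_i$. The length $c'$ of $\bar a'$ is bounded in terms of $P,n,c$. We give one decoder for each triple $(i,\ell,c')$.

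If $P_i=(0)$, its only object is rich, so $Y_i$ consists of exactly $\ell$ copies of it. Delete $P_i$ from $P$ and let the decoder restore $Y_i$.

If $P_i\ne(0)$, apply the induction hypothesis to $P_i,n,c'$. It gives decoders $\psi_1,\dots,\psi_q$ from forms $R_1,\dots,R_q$. Each unpicked element of $Y_i$ has a preimage under some $\psi_j(\bar a',\cdot)$, and we choose one. Represent $y$ by the following object.

- Its root lists the entries of $\bar a'$ after $\bar a$, and the roots of the $\ell$ elements picked from $Y_i$.
- Its multisets are the $Y_j$ with $j\ne i$, the multisets of those $\ell$ elements, and $q$ multisets containing the chosen preimages.

Reassembling $y$ from these data is a decoder. In the rank, the summand $\omega^{o(P_i)}\ge\omega$ has been replaced by finitely many smaller powers of $\omega$. So the rank decreases.

If $P$ is flat, then $c'\le c+n|P|$, every $R_j$ is $(r_i-1)$, and $q\le r_i(r_i+c')$. This gives the remaining claims. □

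**Theorem 3.** *The objects of any form are well-quasi-ordered by $\le$.*

*Proof.* We use induction on the rank. Suppose $x_0,x_1,\dots$ is an infinite sequence with $x_i\not\le x_j$ for all $i<j$. Let $n\geq1$ bound the sizes of the multisets of $x_0$. No later $x_j$ is $(n,\emptyset)$-rich. By Lemma 5, infinitely many of them lie in the image of one decoder without parameters. Their preimages contain an increasing pair by induction. The decoder preserves $\le$, which is a contradiction. □

For flat forms we need a quantitative version, in which the fixed names may vary along the sequence.

**Lemma 6.** *There is a polynomial $p$ with the following property. Let $P$ be flat with arities at most $r$, let $n\ge|P|+r+1$, and let $g$ be monotone with $g(x)>x$. For $t<T$, let $w_t$ be an object of form $P$ and $X_t$ a set of names. Suppose that*
$$|w_t|,|X_t|\le g^{t+1}(n),\qquad w_t\not\le_{X_t}w_u\quad(t<u<T).$$
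*Then $g^T(n)\le(p\circ g)^\Lambda(n)$.*

*Proof.* Put $Z_t=X_0\cup\dots\cup X_{t-1}$. We build finite families $\mathcal D_t$ of maps from flat forms to $P$. Each map is $\sqsubseteq$-monotone, does not decrease the number of atoms, and commutes with the substitutions fixing $Z_t$. Together their images contain every $w_u$ with $u\ge t$. The family $\mathcal D_0$ consists of the identity.

Given $\mathcal D_t$, write $w_t=\varphi(x)$ with $\varphi\in\mathcal D_t$, and let $Q$ be the source form of $\varphi$. If $\varphi(y)=w_u$ with $u>t$, then $y$ is not $(|w_t|+1,Z_{t+1})$-rich. Otherwise $x\le_{Z_{t+1}}y$, and hence $w_t\le_{X_t}w_u$. So we obtain $\mathcal D_{t+1}$ by replacing $\varphi$ with the maps $\varphi(\psi(Z_{t+1},\cdot))$, where $\psi$ ranges over the decoders of Lemma 5 for $Q$.

Let $\alpha_t$ be the natural sum of the ordinals $\omega^{o(Q)}$ over the source forms of the maps in $\mathcal D_t$. Then $\Lambda>\alpha_0>\alpha_1>\cdots$. Let $\mu_t$ be $|Z_t|$ plus the total size of these forms. We have $N\alpha_t\le\mu_t$ and $\mu_0\le n$. By Lemma 5, $\mu_{t+1}$ is bounded by a fixed polynomial in $\mu_t+g^{t+1}(n)$. Hence $\mu_t\le(p\circ g)^t(n)$ for a suitable fixed increasing polynomial with $p(x)\geq x$. Now apply (F2). □

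### 3.2 Translation from TDL to Nested Multisets

It is convenient to separate the information used by equality tests from that used by disequality tests. In a *coloured configuration*, every active cell holding a name also has a colour, and cells of equal colour hold equal names. Steps and bad configurations are defined as before, with three changes.

- A name copied into an active variable keeps its colour. By Definition 2, it has one.
- In an equation or a channel match, two names count as equal only if their colours are equal. Disequalities still compare values.
- The expression $new$ yields an arbitrary name, with an unused colour if the variable is active.

An ordinary configuration is coloured by its names, and then every TDL step is a coloured step. A coloured step remains possible when threads with other colours are added.

**Definition 3.** Write $C\preceq D$ if there is a location-preserving injection of the threads of $C$ into those of $D$ such that:

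1. a cell holds a given constant if and only if its image does;
2. cells with different values have images with different values;
3. cells with equal colours have images with equal colours.

Let $\delta(C)\in\mathbb N\cup\{\infty\}$ be the least number of coloured steps from $C$ to a bad configuration. We call it the *distance* of $C$.

**Lemma 7.** *If $C\preceq D$, then $\delta(D)\le\delta(C)$. On ordinary configurations, $\delta$ is also the distance by TDL steps. If $\delta(C)=j<\infty$ and every pattern has at most $n$ threads, then some sub-multiset of $C$ with at most $2j+n$ threads has distance $j$.*

*Proof.* The injection preserves every true guard and every channel match. So $D$ is bad if $C$ is, and the image threads can imitate any step $C\to C'$. For $new$, let them choose an absent name and an unused colour.

Each cell of $C'$ is a constant, a copy of a cell of $C$, or the newly generated cell. Its image in the resulting configuration $D'$ is obtained in the same way. Hence $C'\preceq D'$. If $D$ is ordinary, the imitation is a TDL step. This proves the first two claims.

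For the last claim, keep only the threads of $C$ that take part in one of the $j$ steps or in the final pattern. □

The *active graph* of an ordinary configuration has as vertices the names in active cells. Two names are adjacent if they occur in active cells of one thread. For $k\ge1$, let $\mathit{Path}_k$ be the set of configurations whose active graph has a simple path with $k$ edges.

**Proposition 1.** *The ordinary configurations outside $\mathit{Path}_k$ are well-quasi-ordered by $\preceq$.*

*Proof.* Take a depth-first search forest of the active graph of $C$ and add a common root. The resulting tree has height at most $k$. The active names of a thread are pairwise adjacent, so they lie on one branch. Attach the thread to the deepest of them, or to the root if it has none.

Label each thread with its location, the constants in its cells, and the depth of the name in each active cell. There are finitely many labels. Represent the thread by the tuple of the names in its cells. Represent a node by an object with empty root, with one multiset for its children and one multiset of threads for each label. Nodes at depth $k$ need no multiset of children. This gives an object $C^\bullet$ whose form does not depend on $C$.

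Suppose $C^\bullet\sqsubseteq h(D^\bullet)$. The induced injection of threads preserves labels, which gives condition 1. The name in a cell is obtained by applying $h$ to the name in its image, which gives condition 2. If two active cells hold the name $v$, both threads lie in the subtree of $v$. Their images lie in the subtree of the image of that node, and the recorded depths agree. This gives condition 3. So $C\preceq D$, and Theorem 3 applies. □

## 4 Verification of TDL Programs

**Symbolic Representation.** We let an ordinary configuration $C$ stand for the set $\{D:C\preceq D\}$. This set is described by a single pattern. Its guard records which cells hold which constants, all disequalities between cells, and the equalities between active cells. Equalities involving passive names are forgotten.

**Symbolic Backward Reachability.** Let $n$ bound the size of the instance. Let $I_i$ consist of the ordinary configurations, up to renaming, with at most $2i+n$ threads and distance at most $i$. It is computable in time elementary in $i+n$. By Lemma 7, it represents exactly the configurations of distance at most $i$.

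The procedure SBR computes $I_0,I_1,\dots$ and stops when every member of $I_{i+1}$ is above a member of $I_i$. This happens exactly when no ordinary configuration has distance $i+1$, and then none has a larger finite distance. The instance is unsafe if and only if a member of $I_i$ is a sub-multiset of an initial configuration.

**Theorem 4.** *Safety is decidable for marked instances in which the simple paths in the active graphs of reachable configurations have bounded length. The bound need not be given.*

*Proof.* The set $\mathit{Path}_k$ is described by finitely many patterns with at most $k$ threads. These patterns equate only active variables, so they respect the marking.

SBR terminates on every target that respects the marking and includes $\mathit{Path}_k$. Otherwise there would be configurations $C_i$ of distance exactly $i$, for all $i\ge1$. They lie outside $\mathit{Path}_k$. Proposition 1 then gives $C_i\preceq C_j$ with $i<j$, contrary to Lemma 7.

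Run SBR on $\mathit{Path}_1,\mathit{Path}_2,\dots$ until some $\mathit{Path}_k$ is found to be unreachable. By hypothesis this happens. Then run SBR on the union of $\mathit{Path}_k$ and the given target. □

### 4.1 Programs with One Active Variable

In $\mathrm{TDL}(1,r)$ the active graphs have no edges, so SBR terminates on every target. We now bound the number of its iterations. As in Lazić and Schmitz (2016), we separate the components that are available in unlimited supply from the remaining ones. The added difficulty is that components can share passive names.

Label a thread with its location and the constants in its cells. Represent it by an atom listing the names in its passive cells. Let $\Gamma$ be the flat form with one root name and one multiset for each label. Its arities are at most $r$.

Call an object of form $\Gamma$ a *group*, and call $w$ a *subgroup* of $z$ if $w\sqsubseteq z$. A *state* is a finite multiset of groups, that is, an object of form $(0;\Gamma)$. We write $+$ for the union of states.

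A state denotes a coloured configuration. Each group gets its own colour, and its active cells that hold a name hold the root name. Every coloured configuration arises in this way, by giving each thread without a coloured cell a group of its own. If $G\le G'$, then the configurations are related by $\preceq$, so $\delta(G')\le\delta(G)$.

For any set $S$ of groups, define
$$\delta_S(G)=\min\{\delta(G+H): H\text{ is a finite multiset of groups from }S\}.$$

**Lemma 8.** *If $\delta_S$ takes the finite value $j+1$, it takes the value $j$.*

*Proof.* Let $\delta_S(G)=\delta(G+H)=j+1$ with $H$ from $S$. Take a step from $G+H$ to a state $G'$ with $\delta(G')=j$. For every $H'$ from $S$, there is a step from $G+H+H'$ to $G'+H'$. So $\delta(G'+H')\ge j$, and $\delta_S(G')=j$. □

From now on let $n$ be the size of the instance plus $|\Gamma|+r+3$. It is at most exponential in the size of the instance.

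Let $e_0$ be the elementary function produced in the next proof, which does not depend on the instance. For $i\ge n$, call $S$ *$i$-simple* if

- $S$ is downward closed for $\le_X$, for some set $X$ of at most $e_0(i)$ names, and
- every group outside $S$ has a subgroup outside $S$ with at most $3i$ atoms.

**Lemma 9.** *Let $n\le i\le\delta_S(G)<\infty$. Then there is an $i$-simple set $S'\supseteq S$ such that $i\le\delta_{S'}(G)<\infty$ and at most $e_0(i)$ groups of $G$ lie outside $S'$.*

*Proof.* Form an indexed family from the groups of $G$ and infinitely many copies of each member of $S$. Every finite subfamily has distance at least $i$.

Call a group *small* if it has at most $3i$ atoms. Choose one *template* $\tau$ from each class of small groups under bijective renaming. Number its distinct names $1,\dots,\ell$, where $\ell\le1+3ir$. Write $\tau(\bar b)$ for the result of substituting $\bar b\in\mathcal N^\ell$ for these names. The number of templates is bounded by an elementary function of $i$.

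An *occurrence* of $\tau$ is a tuple $(u,b_1,\dots,b_\ell)$ such that the $b_j$ are distinct and $\tau(\bar b)$ is a subgroup of the group with index $u$. We view it as a function on $\{0,\dots,\ell\}$.

Put $q=24i^3$. A partial function $\kappa$ on $\{0,\dots,\ell\}$ is *robust* for $\tau$ if the following holds. For every set $Y$ of at most $q$ indices and names, some occurrence of $\tau$ extends $\kappa$ and takes no value in $Y$ outside the domain of $\kappa$. A *core* is an inclusion-minimal robust function. Every occurrence is robust, and therefore extends a core.

*There are few cores.* The sunflower lemma of Erdős and Rado (1960) says that more than $m!(k-1)^m$ distinct sets of size $m$ include $k$ sets whose pairwise intersections all coincide. View the cores of $\tau$ as sets of pairs. Suppose that $k=q(\ell+1)+1$ cores of equal size have all their pairwise intersections equal to $\kappa$.

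Given $Y$, at most $q(\ell+1)$ pairs have their value in $Y$. So one of these cores $\kappa'$ takes no value in $Y$ outside the domain of $\kappa$. The occurrence that robustness of $\kappa'$ provides for $Y$ then also serves for $\kappa$. Thus $\kappa$ is robust, contrary to minimality.

Let $X$ be the set of names and $J$ the set of indices that occur in the cores of all templates. By the sunflower lemma, both have size at most $e_0(i)$, for a fixed elementary function $e_0\geq1$.

*Definition of $S'$.* Call a small group *free* if it equals $\tau(\bar b)$, where $\bar b$ agrees with a core of $\tau$ that is undefined at $0$. The entries of $\bar b$ need not be distinct. Let $S'$ consist of the groups all of whose small subgroups are free. Substitutions fixing $X$ preserve freeness, so $S'$ is $i$-simple.

Consider a group of the family with index $u\notin J$. Each of its small subgroups gives an occurrence, and any core contained in that occurrence is undefined at $0$. So the group belongs to $S'$. Hence $S\subseteq S'$, and at most $|J|$ groups of $G$ lie outside $S'$. Also $\delta_{S'}(G)\le\delta_S(G)<\infty$.

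*The distance stays at least $i$.* Suppose $\delta_{S'}(G)<i$. By Lemma 7 there is a state
$$G_1=G_0+\tau_1(\bar b_1)+\dots+\tau_m(\bar b_m)$$
of distance less than $i$, with at most $3i$ atoms and no empty groups. Here $G_0\sqsubseteq G$, and $\bar b_j$ agrees with a core $\kappa_j$ of $\tau_j$ that is undefined at $0$.

Choose successively occurrences $(u_j,\bar c_j)$ of $\tau_j$ extending $\kappa_j$. Outside the domain of $\kappa_j$, let them avoid the indices used by $G_0$, the names in $G_1$, and all values of the earlier occurrences. This is possible, because the number of forbidden values is at most
$$3i+3i(r+1)+3i(2+3ir)\le q.$$

The indices chosen are distinct and unused by $G_0$. So $G_2=G_0+\sum_j\tau_j(\bar c_j)$ is $\sqsubseteq$ a finite subfamily, and $\delta(G_2)\ge i$.

The names chosen outside the cores are pairwise distinct and do not occur in $G_1$. Send each of them to the corresponding entry of $\bar b_j$, and fix all other names. This substitution maps $G_2$ to $G_1$. Hence $\delta(G_2)\le\delta(G_1)<i$, a contradiction. □

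Let $p$ be the polynomial of Lemma 6. Fix a strictly increasing elementary function $e$ with $e(x)\ge p(x+3)$ and $e(x)\ge(e_0(x)+3)x$. Put $E=e^\Lambda$.

**Lemma 10.** *Let $i\ge n$, and suppose $\delta_S$ takes a finite value at least $E^2(i)$. Then there is an $i$-simple set $S'\supsetneq S$ such that $\delta_{S'}$ takes a finite value at least $i$.*

*Proof.* By Lemma 8 there are states $G_j$ with $\delta_S(G_j)=j$, for $i\le j\le E^2(i)$. Apply Lemma 9 to each of them, always with parameter $i$. We are done unless every application returns $S$ itself. In that case $S$ is $i$-simple, with a set $X$ of names. Moreover, each $G_j$ has at most $K=e_0(i)$ groups outside $S$.

Choose $H$ from $S$ with $\delta(G_j+H)=j$. By Lemma 7, reduce $G_j+H$ to at most $3j$ atoms without changing its distance. Then discard the groups that come from members of $S$; these still belong to $S$. The remainder $V_j\sqsubseteq G_j$ has at most $K$ groups and satisfies $\delta_S(V_j)=j$. Pad it with empty groups and list its $K$ groups in some order. It becomes an object of one fixed flat form, of size at most $K|\Gamma|$.

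Suppose $V_j\sqsubseteq h(V_{j'})$, where $j<j'$ and $h$ fixes $X$. Choose $H$ from $S$ with $\delta(V_j+H)=j$. Rename the names of $H$ outside $X$ injectively, to names outside $X$ and $V_{j'}$. The result $H'$ is still from $S$. Modifying $h$ to undo this renaming shows that $V_j+H\le V_{j'}+H'$. Then $\delta_S(V_{j'})\le j$, which is false.

So Lemma 6 applies to the $T=E^2(i)-i+1$ objects $V_j$, with $g(x)=x+3$ and initial value $(K+3)i\le e(i)$. It gives
$$E^2(i)<(K+3)i+3T\le E(e(i))\le E^2(i),$$
a contradiction. □

**Proposition 2.** *Every finite distance is less than $(E^3)^\Lambda(E^2(n))$.*

*Proof.* Put $i_t=E^{2t}(n)$. Let $L\ge n$ be a finite distance, and choose $T$ with $i_T\le L<i_{T+1}$. The set $S_T=\emptyset$ is $i_T$-simple, and $\delta_\emptyset=\delta$. Repeated use of Lemma 10 gives
$$S_0\supsetneq S_1\supsetneq\dots\supsetneq S_T,$$
where each $S_t$ is $i_t$-simple.

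For $t<T$, let $X_t$ be the set of names associated with $S_{t+1}$. A group in $S_t\setminus S_{t+1}$ has a subgroup $w_t\notin S_{t+1}$ with at most $3i_{t+1}$ atoms, and $w_t\in S_t$. For $u>t$ we have $w_u\in S_{t+1}$, and hence $w_t\not\le_{X_t}w_u$.

Both $|w_t|$ and $|X_t|$ are at most $e(i_{t+1})\le i_{t+2}$. Lemma 6, with $g=E^2$ and initial value $i_1$, gives
$$L<i_{T+1}=g^T(i_1)\le(p\circ E^2)^\Lambda(i_1)\le(E^3)^\Lambda(E^2(n)).\qquad\square$$

**Theorem 5.** *Safety is decidable for marked TDL instances with at most one active variable per thread definition. For each fixed $r\ge0$, it is $\mathbf F_{\omega^{r+1}\cdot2}$-complete on $\mathrm{TDL}(1,r)$. It is $\mathbf F_{\omega^\omega}$-complete when the number of passive variables is unrestricted. The procedure SBR attains these upper bounds.*

*Proof.* Hardness is Corollary 1. SBR runs in time elementary in the bound $L^*$ of Proposition 2, so it remains to classify $L^*$.

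Let $r$ be fixed. By (F3), $E=F_{e,\beta}$ is bounded by $F_\beta$ composed with a function of $\mathscr F_{<\beta}$. So $E^3$ is bounded by a finite iterate $f$ of $F_\beta$, and $f\in\mathscr F_\beta$. Thus $L^*\le F_{f,\beta}(f(n))$. Since $\beta+1+\beta=\beta\cdot2$, a second use of (F3) puts the problem in $\mathbf F_{\beta\cdot2}$.

Now let $r$ vary, and recall that $e$ does not depend on $r$. For $x\ge n\ge r+3$, (F1) gives $E^3(x)\le F_{e,\beta+1}(x)\le F_{e,\beta\cdot2}(x)$. Hence
$$L^*\le F_{e,\beta\cdot3}(F_{e,\beta\cdot3}(n))\le F_{e,\beta\cdot3+1}(n)\le F_{e,\omega^\omega}(n).$$
By (F3), the problem is in $\mathbf F_{\omega^\omega}$. □

## 5 Conclusions and Related Work

Safety for $\mathrm{TDL}(a,r)$ is decidable exactly when $a\le1$. For $a=1$, the number of passive variables determines the exact complexity. With several active variables, a depth bound on the active names alone is enough for decidability. We have not determined the exact complexity of $\mathrm{TDL}(0,r)$, or of the class in Theorem 4.

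**Related Work.** The language and the monadic case are due to Delzanno (2006). The closest complexity result is that of Lazić and Schmitz (2016). Our descending chain of sets $S_t$ plays the role of their star-monotone chains of ideals, which in turn develop the argument of Rackoff (1978). In their setting, components share no names. We handle sharing in Lemma 9 by replacing sunflowers with their kernels, a device familiar from Razborov (1985).

The closest predecessor of Theorem 3 is due to Klazar (1997). He proved that finite sets of strings are well-quasi-ordered by subsequences combined with renaming of symbols. Our theorem concerns unordered objects with labelled tuples, nested to any fixed depth. Its proof uses the method of ranked residuals of Schütte and Simpson (1985), which Schmitz and Schnoebelen (2011) applied to length bounds.

Meyer (2008) characterized depth-boundedness by the length of simple paths. Wies et al. (2010) decided coverability without a given bound. The complexity of depth-bounded systems is studied by Balasubramanian (2022) and by Balasubramanian and Schmidt (2026). Their restriction concerns all names, whereas that of Theorem 4 concerns only the active ones.

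Other decidable models restrict names in different ways. Data nets allow ordered data, with one datum per token (Lazić et al. 2008). De Boer et al. (2014) treat actor systems that need not be depth-bounded, provided the actors are stateless, or are finitely many with read-only fields. Data independence (Wolper 1986) concerns values on which the control flow does not depend, while our passive names can affect it through unboundedly many tests. In the broadcast networks of Guillou et al. (2024), disequality tests on reception can be dropped without changing coverability. In TDL, by Theorem 5, each passive variable raises the complexity.

## Appendix: Fast-Growing Functions

For $\alpha<\varepsilon_0$, let $N\alpha$ be the largest coefficient in the hereditary Cantor normal form of $\alpha$. In particular, $N\Lambda=r+1$. Limit ordinals have the fundamental sequences
$$(\gamma+\omega^{\alpha+1})(x)=\gamma+\omega^\alpha\cdot(x+1),\qquad(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}.$$
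For a monotone function $g$ with $g(x)>x$, the Hardy functions are
$$g^0(x)=x,\qquad g^{\alpha+1}(x)=g^\alpha(g(x)),\qquad g^\lambda(x)=g^{\lambda(x)}(x).$$

Put $F_{g,\alpha}=g^{\omega^\alpha}$, and write $F_\alpha$ when $g$ is the successor function. Then $F_{g,\alpha+1}(x)=F_{g,\alpha}^{x+1}(x)$. For $\beta=\omega^{r+1}$ and $\Lambda=\omega^\beta$, induction on the index gives $(F_{g,\beta\cdot c})^\Lambda=F_{g,\beta\cdot(c+1)}$.

For $\alpha\ge2$, the class $\mathscr F_\alpha$ consists of the functions computable in time bounded by a finite iterate of $F_\alpha$. In particular, $\mathscr F_2$ is the class of elementary functions. The union of the classes below $\alpha$ is $\mathscr F_{<\alpha}$. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(f(n))$ for some $f\in\mathscr F_{<\alpha}$. Completeness refers to many-one reductions in $\mathscr F_{<\alpha}$.

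We use the following facts, numbered as in the arXiv versions.

**(F1)** The value $g^\alpha(x)$ is monotone in $g$ and in $x$. If $\alpha<\alpha'$ and $N\alpha\le x$, then $g^\alpha(x)\le g^{\alpha'}(x)$ (Schmitz 2014, Section 3.2; Schmitz 2016, Section 4.1.2).

**(F2)** Let $N\alpha\le n$. Over all sequences $\alpha>\alpha_0>\dots>\alpha_{T-1}$ with $N\alpha_t\le g^t(n)$, the maximum of $g^T(n)$ is $g^\alpha(n)$ (Schmitz 2014, Theorem 3.3 and equation (14)).

**(F3)** If $g\in\mathscr F_\gamma$ is strictly increasing, then $F_{g,\alpha}\le F_{\gamma+1+\alpha}\circ f$ for some $f\in\mathscr F_{<\gamma+1+\alpha}$. For $\alpha\ge3$, an elementary overhead in running time does not change $\mathbf F_\alpha$ (Schmitz 2016, proof of Theorem 4.2, and Lemma 4.6).

**(F4)** For $\alpha\ge3$, halting is $\mathbf F_\alpha$-complete for deterministic counter machines $M$ whose sum of counters stays at most $F_\alpha(|M|)$ (Schmitz 2016, Section 2.3.2).
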